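Claude

*Autonomous unpublished manuscript*

Research Article

# Growth of the Number of Well-Conditioned Spurious Optima of the Kriging Likelihood Function at Random Sample Sites

Kriging predictors are usually trained by local optimization of a likelihood function. This work determines how the number of *traps* for such an optimization grows with the sample size $n$. A trap is a local optimum that has at least a prescribed depth and whose correlation matrix has condition number below a fixed, sufficiently large bound. The sites are drawn independently from a density bounded above and below on the unit cube of fixed dimension $d\ge2$. The response is any noise-free Hölder function outside the polynomial regression model, and the correlation is a Gaussian, Matérn, or similar function of an anisotropic distance. The main result is as follows: *in probability, the number of traps has exact order $(\ln n)^{d-2}$ with one distance weight per coordinate (for $d\ge3$) and exact order $n^{2(d-1)}$ with a full anisotropy matrix, whereas the isotropic model asymptotically has none*. At every trap, the predictor asymptotically collapses onto the regression model. We also give a starting rule that avoids all traps and, for coordinate-wise weights, the sharp order of the upper bound on the weights that excludes them.

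## 1. Introduction

Kriging, or Gaussian process interpolation, is a standard surrogate model in geostatistics, computer experiments, and machine learning [1, 2]. Its correlation function depends on a single distance weight, on one weight per coordinate, or on a full anisotropy matrix. These hyperparameters are fitted by maximum likelihood, mostly with a local optimizer. It therefore matters whether the likelihood has poor local optima, and whether they disappear when more data are collected.

The available evidence is largely numerical. Warnes and Ripley [3] and Mardia and Watkins [4] examine multimodality on particular data sets. Dietrich [5] finds by simulation that its frequency may increase with the sample size. Basak et al. [6] document a strong influence of the starting point and of ill-conditioning on the trained model; see also [7]. Ababou et al. [8] study the condition numbers that arise in Kriging.

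Our point of departure is the work of Zimmermann [9]. For a fixed data set and under nondegeneracy conditions, he compares the likelihood with the condition number as the weights tend to zero. He also exhibits a plateau at large weights, on which training fails, and he recommends starting from the smallest numerically feasible weights. Degenerate limits at fixed sample size are analyzed further by Gu et al. [10] and by Karvonen and Oates [11]. The recent large-sample results of Pramanick and Karvonen [12] and Qaqish et al. [13] concern the global optimum. We are not aware of a published growth rate for the number of local optima of a Kriging likelihood. Closest in spirit is the theorem of Reeds [14] that the number of false maxima of the Cauchy location likelihood has a Poisson limit.

In this paper, we count the local optima that have at least a fixed depth and at most a fixed, sufficiently large condition number. The setting consists of independent random sites in a cube of dimension $d\ge2$, a noise-free Hölder response outside the regression model, and a rapidly decaying, completely monotone function of a squared anisotropic distance as correlation. We show that *the edge of the plateau carries of order $(\ln n)^{d-2}$ such optima for coordinate-wise weights and $d\ge3$, and of order $n^{2(d-1)}$ for a full anisotropy matrix*. Multimodality is thus not a small-sample effect, and it needs neither special responses nor numerical error. All these optima are asymptotically useless for prediction, and a version of the starting rule of [9] avoids them.

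The proofs approximate the likelihood by a sum over pairs of sites, as in the first term of a low-density cluster expansion. The summands are the bivariate likelihoods familiar from composite likelihood methods [15]. Poisson limits for close pairs go back to Silverman and Brown [16], and we use the quantitative tool of Arratia et al. [17].

Section 2 fixes the setting. The main theorem and its proof occupy Section 3. Section 4 shows that the optima in question are spurious and explains how to avoid them. Two deterministic ingredients are proved in the appendices.

## 2. Anisotropic Kriging in Brief

Let $\Omega=[0,1]^d$ with $d\ge2$ fixed. A function $y:\Omega\to\mathbb R$ is observed without noise at sites $x^1,\dots,x^n$, and $Y$ is the vector of responses. The following is assumed throughout.

**Convention 1.**

1. The sites are independent with common law $\mu$, whose density on $\Omega$ lies between two positive constants.
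2. The regression space $\mathcal F$ is a fixed finite-dimensional space of polynomials containing the constants. The response $y$ is Hölder continuous with exponent $\alpha\in(0,1]$, and $y\notin\mathcal F$.
3. The correlation function is $r(A,x,x')=\varphi\big((x-x')^TA(x-x')\big)$, where $A$ is symmetric positive definite. The function $\varphi$ is continuous on $[0,\infty)$ and completely monotone, with $\varphi(0)=1$, and for some $b>0$,

$$\lim_{t\to\infty}\frac{\varphi(2t)}{\varphi(t)}=0,\qquad 1-\varphi(t)\le Ct^b. \tag{2.1}$$

This covers the Gaussian model $\varphi(t)=e^{-t}$, the radial powered exponential models, and the radial Matérn models of every smoothness. Such a $\varphi$ is positive, convex, strictly decreasing, and decays faster than every power. The correlation matrix $R(A)=(r(A,x^i,x^j))_{i,j}$ is positive definite at distinct sites [18, Chapter 7].

The matrix $A$ ranges over the cone $\mathcal A$ of positive definite elements of a linear space $\mathcal L$. We consider the *isotropic model* $A=\theta I$, the *axis-aligned model* $A=\operatorname{diag}(\theta_1,\dots,\theta_d)$, and the *full model*, in which $\mathcal L$ consists of all symmetric matrices.

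Let the row vector $f$ hold a basis of $\mathcal F$, with design matrix $F$. For $R=R(A)$, the Kriging predictor is

$$\hat y_A(x)=f(x)\beta+\sum_i r(A,x,x^i)\,[R^{-1}(Y-F\beta)]_i,\qquad \beta=(F^TR^{-1}F)^{-1}F^TR^{-1}Y. \tag{2.2}$$

Put $\sigma^2(R)=n^{-1}(Y-F\beta)^TR^{-1}(Y-F\beta)$. Training *minimizes* the condensed log-likelihood function, which we normalize to vanish at $R=I$:

$$L(R)=n\ln\frac{\sigma^2(R)}{\sigma^2(I)}+\ln\det R,\qquad L(A):=L(R(A)). \tag{2.3}$$

The ratio of the extreme eigenvalues of $R$ is denoted by $\operatorname{cond}(R)$.

**Definition 2.1.** Let $\eta>0$, $\kappa>1$, and $A_0\in\mathcal A$. Let $W$ be the connected component of $\{A\in\mathcal A:L(A)<L(A_0)+\eta\}$ that contains $A_0$. We call $W$ an *$(\eta,\kappa)$-trap located at $A_0$* if $W$ has compact closure in $\mathcal A$, $L\ge L(A_0)$ on $W$, and $\operatorname{cond}(R(A_0))\le\kappa$.

Thus $A_0$ is a well-conditioned local minimum enclosed by a barrier of height $\eta$. Two $(\eta,\kappa)$-traps that intersect are equal. Indeed, the one with the lower minimum is contained in the other, so the minima agree.

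The letters $c,C$ denote positive constants that may change from line to line. They may depend on $\eta,\kappa$ and the objects in Convention 1, but not on $n$ or the hyperparameters. "With high probability" means with probability tending to one as $n\to\infty$. Inequalities between symmetric matrices refer to the semidefinite order.

Let $a_n$ be $y$ minus its ordinary least squares fit, divided by $\sigma(I)$. By the law of large numbers, $a_n$ converges almost surely in Hölder norm to

$$a=\frac{y-\Pi y}{\|y-\Pi y\|_{L^2(\mu)}}, \tag{2.4}$$

where $\Pi$ is the orthogonal projection onto $\mathcal F$. The function $a$ is nonconstant, since it has mean zero and norm one.

We replace $F$ by $F(F^TF/n)^{-1/2}$. With high probability, the entries of $F$ and the Hölder norm of $a_n$ are bounded by a fixed constant. Call this event $\mathcal R_n$. All deterministic estimates below are made on $\mathcal R_n$. The vector $\mathbf a=(a_n(x^i))_i$ satisfies $|\mathbf a|^2=n$ and $F^T\mathbf a=0$. Moreover, $F^TF=nI$ and

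$$L(R)=\ln\det R+n\ln\Big(\frac1n\min_\beta\,(\mathbf a-F\beta)^TR^{-1}(\mathbf a-F\beta)\Big). \tag{2.5}$$

## 3. The Number of Traps—Where Kriging Model Training Gets Stuck: Part I

**Theorem 3.1.** *Assume Convention 1, fix $\eta>0$ and $\kappa>1$, and let $N_n$ be the number of $(\eta,\kappa)$-traps. Put*

$$\chi_n=(\ln n)^{d-2}\ \text{ in the axis-aligned model},\qquad \chi_n=n^{2(d-1)}\ \text{ in the full model}. \tag{3.1}$$

1. *In the isotropic model, $N_n=0$ with high probability.*
2. *In the axis-aligned and full models, $N_n/\chi_n$ is bounded in probability.*
3. *There is a constant $\kappa_0$, independent of $\eta$, such that the following holds for $\kappa\ge\kappa_0$. In the full model, and in the axis-aligned model with $d\ge3$, one has $N_n\ge c\chi_n$ with high probability. In the axis-aligned model with $d=2$, one has $\liminf_n P(N_n\ge1)>0$.*

*Remark 3.2.* (1) No genericity condition is imposed on $y$. The theorem applies to ordinary Kriging of $y(x)=x_1$. It also applies to almost every path of a Gaussian process from the model, drawn independently of the sites, since such paths are Hölder continuous and lie outside $\mathcal F$.

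(2) The mechanism is as follows. If the ellipsoid $\{h:h^TAh\le1\}$ has volume about $n^{-2}$, only a few pairs of sites are noticeably correlated. If it also has a long axis, such a pair can have two different responses and then prefers a correlation strictly between 0 and 1. Finitely many pairs can thus pin down $A$. The rate $\chi_n$ counts the essentially different ellipsoids of this kind.

(3) In the full model, the proof yields, for each $1\le k<d$, at least $cn^{2(d-k)}$ traps whose correlation lengths $\lambda_i(A)^{-1/2}$ all lie between $cn^{-2/k}$ and $C$.

(4) The lower bounds also hold for the total number of local minima. The upper bounds do not cover arbitrarily shallow or ill-conditioned minima.

We begin with two lemmata on the likelihood as a function of the correlation matrix. Two further lemmata lead to the upper bounds, and a last one to the lower bounds.

Unordered pairs $e=\{i,j\}$ are regarded as edges of the complete graph. We write $h_e=\pm(x^i-x^j)$ and $r_e=R_{ij}$, and we put

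$$S=\sum_e r_e,\qquad J=\sum_{\{e,e'\}:\,|e\cap e'|=1}r_er_{e'}. \tag{3.2}$$

For a matrix $X$, let $|X|_1=\sum_{i,j}|X_{ij}|$, and let $\|X\|_\infty$ be the largest absolute row sum. Define

$$g(r;s,t)=\ln(1-r^2)-\frac{(s+t)^2}{2}\,\frac r{1+r}+\frac{(s-t)^2}{2}\,\frac r{1-r},\qquad g_e(r)=g(r;\mathbf a_i,\mathbf a_j). \tag{3.3}$$

**Lemma 3.3.** *Let $R$ be a positive definite correlation matrix with $0\le r_e\le1-\delta$ for all $e$, where $0<\delta\le1$. If*

$$\varepsilon:=\delta^{-3}\Big((1+S)\sqrt J+\frac{(1+S)^2}n\Big)\le c, \tag{3.4}$$

*then $\operatorname{cond}(R)\le6/\delta$ and $|L(R)-\sum_eg_e(r_e)|\le C\varepsilon$. The constants do not depend on $\delta$.*

*Proof.* The edges with $r_e>\sqrt J$ are pairwise disjoint. Let $R_0$ retain only these entries and the diagonal, and put $E=R-R_0$ and $G=R_0^{-1}-I$. A row sum $s$ of $E$ satisfies $s^2\le s\sqrt J+2J$, so $\|E\|_\infty\le2\sqrt J$. The absolute row sums of $G$ on a retained edge equal $r_e/(1-r_e)$. Hence

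$$\|R_0^{-1}\|_\infty\le1/\delta,\qquad |GE|_1\le J/\delta.$$

For small $c$ we have $2\sqrt J/\delta\le1/2$. The Neumann series gives $\|R^{-1}\|_\infty\le2/\delta$. Since $\|R\|_\infty\le3$, the bound on the condition number follows.

Next, we use the identity

$$R^{-1}-R_0^{-1}+E=-GER_0^{-1}-EG+R_0^{-1}ER^{-1}ER_0^{-1}. \tag{3.5}$$

As $|E|_1\le2S$ and $J\le S\sqrt J$, its right side has $|\cdot|_1$-norm at most $C\delta^{-3}S\sqrt J$. In the trace series for $\ln\det(I+R_0^{-1}E)$, the linear term vanishes, because $E$ is zero on the diagonal blocks of $R_0$. The other terms sum to $O(\delta^{-2}S\sqrt J)$.

The retained edges contribute exactly $\ln\det R_0+\mathbf a^TG\mathbf a$ to $\sum_e g_e(r_e)$. For the other edges, $g_e(r_e)=-2\mathbf a_i\mathbf a_jr_e+O(r_e\sqrt J)$. With $\Gamma=R^{-1}-I$, we obtain

$$\ln\det R+\mathbf a^T\Gamma\mathbf a=\sum_eg_e(r_e)+O(\varepsilon). \tag{3.6}$$

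Finally, $\Gamma=-R^{-1}(R-I)$ gives $|\Gamma|_1\le4S/\delta$. Since $F^TR^{-1}\mathbf a=F^T\Gamma\mathbf a$ and $F^TR^{-1}F\ge nI/3$, the minimum in (2.5) equals $n+\mathbf a^T\Gamma\mathbf a+O(S^2/(\delta^2n))$. Expanding the logarithm proves the claim. □

**Lemma 3.4.** *Let $R$ be a correlation matrix with nonnegative entries and $\operatorname{cond}(R)\le\kappa$. Then $L(R)\ge-CS$. Every correlation matrix $R'$ with $|R'-R|_1\le1/(2\kappa)$ satisfies*

$$|L(R')-L(R)|\le C(1+S)^2|R'-R|_1. \tag{3.7}$$

*Proof.* Since $\operatorname{tr}R=n$, the eigenvalues of $R$ lie in $[1/\kappa,\kappa]$. On this interval, $\ln\lambda\ge\lambda-1-C(\lambda-1)^2$, so $\ln\det R\ge-CS$. For $z=\mathbf a-F\beta$, the Cauchy–Schwarz inequality gives

$$n^2=(\mathbf a^Tz)^2\le(\mathbf a^TR\mathbf a)(z^TR^{-1}z)\le(n+CS)\,z^TR^{-1}z.$$

The first claim now follows from (2.5).

Put $E=R'-R$ and $R_t=R+tE$ for $0\le t\le1$. The eigenvalues of $R_t$ lie in $[1/(2\kappa),2\kappa]$. Let $z=\mathbf a-F\beta$ attain the minimum $q_t$ in (2.5) for $R_t$. Then

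$$\frac{n(1+|\beta|^2)}{2\kappa}\le q_t\le2\kappa n,$$

so $\beta$ and the entries of $z$ are bounded. Consequently, the entries of $v=R_t^{-1}z=z-R_t^{-1}(R_t-I)z$ are $O(1+S)$. Integrating

$$\frac{d}{dt}L(R_t)=\operatorname{tr}(R_t^{-1}E)-\frac n{q_t}\,v^TEv$$

gives (3.7). □

We now divide the hyperparameter space into cells. Call positive definite matrices $B,B'$ *separated* unless $B/2\le B'\le2B$. Fix a maximal pairwise separated subset $\mathcal B$ of $\{B\in\mathcal A:B\ge I\}$. The convex sets

$$\mathcal C_B=\{A\in\mathcal A:B/2\le A+I\le2B\},\qquad B\in\mathcal B,$$

cover $\mathcal A$. For any $B\ge I$, put

$$V_B=\frac{n^2}{\sqrt{\det B}},\qquad \Lambda_B=\lambda_{\min}(B),\qquad w_e=(1+h_e^TBh_e)^{-d-1}. \tag{3.8}$$

For $A\in\mathcal C_B$ and $D_e=h_e^TAh_e$, we have

$$D_e/2\le h_e^TBh_e\le2(D_e+d),\qquad \varphi(D_e/2)\le Cw_e. \tag{3.9}$$

If $\operatorname{cond}(R(A))\le\kappa$, then $1-r_e\ge\lambda_{\min}(R(A))\ge1/\kappa$. In this case, therefore,

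$$D_e\ge D_\kappa:=\varphi^{-1}(1-1/\kappa)>0\quad\text{for all }e. \tag{3.10}$$

Let $S_B,J_B$ be the sums (3.2) with $w_e$ in place of $r_e$. Let $Z_{B,m}$ be the sum of $w_{e_1}\cdots w_{e_m}$ over all ordered $m$-tuples of distinct edges that form a forest. Put

$$\varepsilon_B=\sum_e|h_e|^{2\alpha}w_e+(1+S_B)\sqrt{J_B}+\frac{(1+S_B)^2}n. \tag{3.11}$$

Finally, let $\mathcal H_B$ be the event that $\operatorname{cond}(R(A))\le\kappa$ for some $A\in\mathcal C_B$.

**Lemma 3.5.** *For fixed integers $m\ge1$ and $q\ge0$, and uniformly in $B\ge I$,*

$$\begin{aligned}
E(1+S_B)^q&\le C(1+V_B)^q, & E\big[Z_{B,m}(1+S_B)^q\big]&\le CV_B^m(1+V_B)^q,\\
E\,\varepsilon_B&\le C(1+V_B)^2\big(\Lambda_B^{-\alpha}+n^{-1/2}\big), & P(\mathcal H_B)&\le e^{-cV_B}.
\end{aligned} \tag{3.12}$$

*Proof.* Given one endpoint of $e$, the conditional mean of $w_e$ is at most $CV_B/n^2$. Consider a product of weights whose edges have a spanning forest with $j$ edges. Bound all other factors by one and integrate over the leaves successively. This bounds the mean of the product by $(CV_B/n^2)^j$. The edges involve at most $2j$ vertices, so there are at most $Cn^{2j}$ such products of a given length. Their total contribution is at most $CV_B^j$. Expanding the powers proves the first two inequalities.

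The same argument gives $EJ_B\le CV_B^2/n$. From $|h|^2\le h^TBh/\Lambda_B$ we get $E\sum_e|h_e|^{2\alpha}w_e\le CV_B\Lambda_B^{-\alpha}$. The third inequality follows by Cauchy–Schwarz.

Since $B\ge I$, the cube can be partitioned into $K\le C\sqrt{\det B}$ sets, within each of which $(x-x')^TB(x-x')<D_\kappa/2$. On $\mathcal H_B$, no two sites share a set, by (3.9) and (3.10). This is impossible if $K<n$. Otherwise, Maclaurin's inequality bounds its probability by

$$\prod_{i<n}(1-i/K)\le e^{-n(n-1)/(2K)}\le e^{-cV_B}.\qquad\square$$

**Lemma 3.6.** *Let $N_B$ be the number of $(\eta,\kappa)$-traps located in $\mathcal C_B$. Put $m=d$ in the full model and $m=1$ otherwise. Then*

1. *$N_B\le C(1+S_B)^{3d^2}$;*
2. *$N_B\ge1$ implies $Z_{B,m}\ge c$;*
3. *$N_B\ge1$ implies $\varepsilon_B\ge c$.*

*Proof.* (1) Let traps be located at $A,A'\in\mathcal C_B$, with $-\vartheta B\le A'-A\le\vartheta B$. Both (3.9) and (3.10) hold along the segment $A_t$ from $A$ to $A'$. By convexity of $\varphi$,

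$$\Big|\frac d{dt}r_e(A_t)\Big|\le C\vartheta D_e|\varphi'(D_e)|\le C\vartheta\,\varphi(D_e/2)\le C\vartheta w_e.$$

For $\vartheta=c(1+S_B)^{-3}$, Lemma 3.4 gives $L(A_t)<L(A)+\eta$ on the segment, so the two traps coincide. The set $B^{-1/2}\mathcal C_BB^{-1/2}$ lies in the ball of radius 2 in the spectral norm. It can therefore be covered by $C\vartheta^{-d^2}$ sets of diameter $\vartheta$.

(2) Let a trap be located at $A\in\mathcal C_B$, and suppose that $Z_{B,m}<\vartheta^m$ for a small $\vartheta>0$. Call $e$ *strong* if $w_e\ge\vartheta$, and *weak* otherwise. The strong edges contain no forest with $m$ edges. Hence they involve at most $2(m-1)$ sites, and their vectors $h_e$ span a space of dimension less than $m$.

Let $s$ be the total weight of the weak edges. When a forest is built from weak edges one at a time, at most $2m^2$ edges are forbidden at each step. Thus

$$Z_{B,m}\ge(s-2m^2\vartheta)_+^m. \tag{3.13}$$

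It follows that $s\le C\vartheta$ and $S_B\le C$.

There is a nonzero positive semidefinite $P\in\mathcal L$ that annihilates all strong $h_e$. Take $P=I$ if $m=1$, and a suitable matrix of rank one in the full model. Along the ray $A+tP$, $t\ge0$, the strong correlations are constant and the weak ones stay in $[0,Cw_e]$. By Lemma 3.4, $L$ varies by at most $C\vartheta$ on this ray. For small $\vartheta$, the whole ray belongs to the trap, which contradicts compactness.

(3) Let a trap be located at $A\in\mathcal C_B$, and suppose that $\varepsilon_B$ is small. Put

$$\psi_e(r)=-\ln(1-r^2)+\frac{(\mathbf a_i+\mathbf a_j)^2}2\,\frac r{1+r},\qquad \Psi(t)=\sum_e\psi_e(\varphi(tD_e)).$$

The function $\Psi$ is nonnegative and decreasing. For $t\ge1/2$, we have $\varphi(tD_e)\le\min\{Cw_e,\varphi(D_\kappa/2)\}$. Moreover, $(\mathbf a_i-\mathbf a_j)^2\le C|h_e|^{2\alpha}$. Lemma 3.3 therefore gives

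$$|L(tA)+\Psi(t)|\le C\varepsilon_B\qquad(t\ge1/2). \tag{3.14}$$

Since the trap is bounded, $L(tA)\ge L(A)+\eta$ for some $t>1$. Hence $\Psi(1)\ge\eta-C\varepsilon_B$.

By (2.1) and strict monotonicity, there is $c_1>0$ with $\varphi(D/2)\ge(1+c_1)\varphi(D)$ for all $D\ge D_\kappa$. Each of the two terms of $\psi_e(r)$ grows by a factor of at least $1+c_1/2$ when $r$ is replaced by $(1+c_1)r<1$. Thus $\Psi(1/2)\ge(1+c_1/2)\Psi(1)$.

For small $\varepsilon_B$, (3.14) now shows that $L(tA)<L(A)+\eta$ for $1/2\le t\le1$ and that $L(A/2)<L(A)$. So $A/2$ lies in the trap and has a lower value than $A$, a contradiction. □

For the lower bounds, consider the axis-aligned or the full model and fix $1\le k<d$. Let $\mathcal K=\{X\in\mathcal L:\|X-I\|\le1/4\}$, where $\|\cdot\|$ is the spectral norm. Lemma A.2 provides a number $\tau>0$ and, for $j=1,\dots,\dim\mathcal L$, interior points $\xi_j,\xi_j'$ of $\Omega$ and nonzero vectors $u_j$, distinct up to sign, of the form

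$$\xi_j'-\xi_j=(0,z_j),\qquad u_j=(\omega_j,\sqrt\tau z_j)\in\mathbb R^k\times\mathbb R^{d-k}. \tag{3.15}$$

They have the property that $I$ is the only minimizer on $\mathcal K$ of

$$\Phi(X)=\sum_jg\big(\varphi(u_j^TXu_j);a(\xi_j),a(\xi_j')\big). \tag{3.16}$$

A *$\zeta$-frame* is a matrix

$$M=\operatorname{diag}(\ell_1^{-1},\dots,\ell_k^{-1},\sqrt\tau,\dots,\sqrt\tau)\,Q,\qquad \ell_1\cdots\ell_k=n^{-2},\quad0<\ell_i\le\zeta, \tag{3.17}$$

where $Q$ is orthogonal and $\|Q-I\|\le\zeta$. In the axis-aligned model, we require $Q=I$.

**Lemma 3.7.** *There is $\kappa_0$ such that, for every $\eta>0$, the following holds with suitable $\zeta,c>0$. Let $\mathcal M_n$ be a finite deterministic set of $\zeta$-frames for which the matrices $M^TM$ are pairwise separated. Then the sets $M^T\mathcal KM$ are disjoint. For large $n$, each of them contains an $(\eta,\kappa_0)$-trap with probability at least $c$. If $|\mathcal M_n|\to\infty$, then with high probability at least $c|\mathcal M_n|$ of them contain one.*

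*Proof.* Disjointness follows from $(5/4)/(3/4)<2$. Put

$$s_0=\tfrac12\min_j|u_j|,\qquad\delta_0=1-\varphi(s_0^2/2),\qquad\kappa_0=6/\delta_0.$$

Let $\Delta=\min_{\partial\mathcal K}\Phi-\Phi(I)>0$, where the boundary is taken in $\mathcal L$. Choose an integer $m_0$ with $m_0\Delta\ge\eta+2$.

*Step 1 (a configuration that creates a trap).* For a frame $M$, let $G_j$ consist of the pairs $\{x,x'\}$ that can be ordered so that

$$|x-\xi_j|\le\zeta,\qquad|M(x'-x)-u_j|\le\zeta.$$

These conditions imply $|x'-\xi'_j|\le C\zeta$. For small $\zeta<s_0$, the sets $G_j$ are disjoint and consist of pairs in $\Omega$. Since $|\det M|=n^2\tau^{(d-k)/2}$, their probabilities lie between $cn^{-2}$ and $Cn^{-2}$.

We restrict to the event $\sup|a_n-a|\le\zeta$, which has high probability. By continuity, we can fix $\zeta$ so small that the following holds for $A=M^TXM$, uniformly in $X\in\mathcal K$. For a pair $e$ in $G_j$, the term $g_e(r_e)$ differs from the $j$th term of $\Phi(X)$ by at most $1/(3m_0\dim\mathcal L)$.

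Let $\vartheta>0$ be small, let $T>\max_j|u_j|+\zeta$ be an integer, and let $T_n\le\ln n$ be integers tending to infinity. Let $G_0$ be the set of pairs with $|Mh|<T$ that belong to no $G_j$. For $i\ge T$, let $n_i$ be the number of pairs of sites in the shell $i\le|Mh|<i+1$, so that $En_i\le Ci^{d-1}$. Define two events.

* $\mathcal E_M$: each $G_j$ with $j\ge1$ contains exactly $m_0$ pairs of sites, $G_0$ contains none, and $\sum_{T\le i<T_n}\varphi(i^2/2)\,n_i\le\vartheta$.
* $\mathcal G_M$: $\sum_{i\ge T_n}\varphi(i^2/2)\,n_i\le\vartheta$, and the sum $J$ formed from the numbers $\varphi(|Mh_e|^2/2)$ is at most $n^{-1/2}$.

The latter $J$ has mean $O(1/n)$. Markov's inequality thus gives $P(\mathcal G_M)\to1$ uniformly in $M$.

Suppose that both events occur. For $A\in M^T\mathcal KM$, we then have $r_e\le\varphi(|Mh_e|^2/2)\le1-\delta_0$, $S\le C$, and $J\le n^{-1/2}$. Since $|g_e(r)|\le Cr$ on $[0,1-\delta_0]$, we can fix $\vartheta$ so that the shells contribute at most $1/3$ in absolute value to $\sum_e g_e(r_e)$. For large $n$, Lemma 3.3 yields

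$$|L(M^TXM)-m_0\Phi(X)|\le1,\qquad\operatorname{cond}(R(M^TXM))\le\kappa_0\qquad(X\in\mathcal K). \tag{3.18}$$

On the boundary of $M^T\mathcal KM$, the function $L$ therefore exceeds its minimum over that set by at least $\eta$. So the set contains an $(\eta,\kappa_0)$-trap.

*Step 2 (probability of the configuration).* We use the following case of [17, Theorem 2]. Let $(I_s)$ be finitely many Bernoulli variables, and let $\mathcal N_s\ni s$ be index sets such that $I_s$ is independent of $(I_t)_{t\notin\mathcal N_s}$. Then the total variation distance between $(I_s)$ and independent Poisson variables with the same means is at most

$$4\sum_s\Big(\sum_{t\in\mathcal N_s}EI_s\,EI_t+\sum_{t\in\mathcal N_s\setminus\{s\}}E[I_sI_t]\Big). \tag{3.19}$$

Take one indicator for each edge and each of the disjoint sets $G_0$, $G_j$, and the shells with $i<T_n$. Two indicators are neighbors if their edges intersect. Given one endpoint, an edge falls into the union of these sets with probability at most $CT_n^dn^{-2}$. Hence (3.19) is at most $Cn^3(T_n^dn^{-2})^2=o(1)$.

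Fix $T$ so large that $\sum_{i\ge T}\varphi(i^2/2)En_i\le\vartheta/2$. For independent Poisson counts, the three requirements of $\mathcal E_M$ are independent. The first two have probability bounded below, and the third has probability at least $1/2$. Thus $P(\mathcal E_M)\ge c$ for large $n$, uniformly in $M$.

*Step 3 (many frames).* Call $M'$ *distant* from $M$ if $\|M'M^{-1}\|\ge T_n^{d+1}$. In the variable $u=Mh$, the conditions $|Mh|<T_n$ and $|M'h|<T_n$ then confine $u$ to a ball of radius $T_n$ and to a slab of width $2T_n^{-d}$. So the probability that some pair of sites satisfies both conditions is $O(1/T_n)$.

Delete this overlap from the sets belonging to $M$ and $M'$. The two families become disjoint, and (3.19) applies to them jointly. It follows that

$$P(\mathcal E_M\cap\mathcal E_{M'})-P(\mathcal E_M)P(\mathcal E_{M'})=o(1),$$

uniformly over distant frames.

For fixed $M$, the matrices $M^{-T}M'^TM'M^{-1}$ are pairwise separated and have determinant one. Those with $\|M'M^{-1}\|\le K$ lie in a compact set of positive definite matrices, so their number is bounded in terms of $K$ and $d$. If $|\mathcal M_n|\to\infty$, we can therefore let $T_n$ grow so slowly that all but $o(|\mathcal M_n|)$ frames are distant from any given one.

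By Chebyshev's inequality, at least $c|\mathcal M_n|$ of the events $\mathcal E_M$ occur with high probability. By Markov's inequality, the fraction of frames for which $\mathcal G_M$ fails tends to zero in probability. □

We can now assemble the proof of Theorem 3.1.

*Proof.* We treat the upper bounds first. Since $P(\mathcal R_n)\to1$, it suffices to estimate $\sum_{B\in\mathcal B}E[N_B1_{\mathcal R_n}]$.

*Case 1 (full model).* For $V_B\le1$, Lemma 3.5 and parts (1) and (2) of Lemma 3.6 give $E[N_B1_{\mathcal R_n}]\le CV_B^d$. For $V_B\ge1$, we use that $N_B$ vanishes outside $\mathcal H_B$. Part (1) and Cauchy–Schwarz then give the bound $Ce^{-cV_B}$. By Lemma B.1, at most $C(n^22^{-j})^{d-1}$ cells have $V_B\ge2^j$. Hence

$$E[N_n1_{\mathcal R_n}]\le Cn^{2(d-1)}\Big(\sum_{j<0}2^j+\sum_{j\ge0}e^{-c2^j}\Big)\le Cn^{2(d-1)}. \tag{3.20}$$

*Case 2 (axis-aligned and isotropic models).* Here $Z_{B,1}=S_B$, and Lemma 3.6 gives

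$$N_B\le C(1+S_B)^{3d^2}\,1_{\mathcal H_B}\,1_{\{S_B\ge c\}}\,1_{\{\varepsilon_B\ge c\}}.$$

Apply Hölder's inequality with four equal exponents, and then Markov's inequality and Lemma 3.5. This yields

$$E[N_B1_{\mathcal R_n}]\le CV_B^{1/4}e^{-cV_B}\big(\Lambda_B^{-\alpha/4}+n^{-1/8}\big). \tag{3.21}$$

A product of dyadic intervals contains the diagonal of at most one $B\in\mathcal B$. So the number of cells with $V_B\in[2^j,2^{j+1})$ and $\Lambda_B\in[2^i,2^{i+1})$ is at most $C(\ln n+|j|)^{d-2}$. Only indices $0\le i\le C(\ln n+|j|)$ occur. In the axis-aligned model, the sum of (3.21) is therefore at most

$$C(\ln n)^{d-2}+C(\ln n)^{d-1}n^{-1/8}.$$

In the isotropic model, there are $O(1)$ cells for each $j$, and $\Lambda_B=(n^2/V_B)^{2/d}$. The sum is then $O(n^{-\alpha/d}+n^{-1/8})$. This proves (1) and (2).

For (3), we apply Lemma 3.7. In the axis-aligned model, take $k=d-1$ and

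$$\ell_i=2^{j_i}n^{-2/(d-1)},\qquad j_i\in\mathbb Z,\quad\sum_ij_i=0,\quad|j_i|\le\frac{\log_2n}d. \tag{3.22}$$

For large $n$, this gives at least $c(\ln n)^{d-2}$ frames with separated matrices $M^TM$. For $d=2$, it gives a single frame.

In the full model, take $\ell_i=\ell=n^{-2/k}$. Then $M^TM=\ell^{-2}P+\tau(I-P)$, where the projector $P$ ranges over a fixed neighborhood in a Grassmannian of dimension $k(d-k)$. If $\|P-P'\|\ge2\sqrt\tau\,\ell$, some unit vector $h\in\ker P$ has $|P'h|\ge2\sqrt\tau\,\ell$. Then $|Mh|^2=\tau$ and $|M'h|^2\ge4\tau$, so the two matrices are separated. We can thus choose $c\ell^{-k(d-k)}=cn^{2(d-k)}$ frames. The case $k=1$ completes the proof, and the other cases give Remark 3.2(3). □

*Remark 3.8.* Estimating a nugget does not remove the traps. Replace $R(A)$ by $(1-\nu)R(A)+\nu I$, and define traps in $\mathcal A\times[0,1)$, allowing minima at $\nu=0$. Then part (3) of the theorem still holds, with $\kappa_0$ depending on $\eta$.

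To see this, require in Step 1 one additional pair, with $\xi'=\xi$ and $u=(\omega,0)$, and put $\epsilon=1-\varphi(|\omega|^2)$. By concavity of $1-\varphi$, its term equals $\ln(\nu+(1-\nu)\epsilon)+O(1)$, uniformly in $X\in\mathcal K$, $\nu$, and $\omega$. Choose $\nu_0>0$ so that $\Phi$ changes by at most $\Delta/2$ for $\nu\le\nu_0$. Then choose $m_0$ with $m_0\Delta/2\ge\eta+C$, and finally $\omega\ne0$ with $\ln(\nu_0/\epsilon)\ge m_0\Delta+\eta+C$. On $\partial\mathcal K\times[0,\nu_0]$ and on $\mathcal K\times\{\nu_0\}$, the sum of all prescribed terms exceeds its value at $(I,0)$ by at least $\eta+2$. The rest of the proof is unchanged.

## 4. Where Kriging Model Training Gets Stuck: Part II

It is observed in [9] that, for fixed data, the predictor tends to the regression model as the weights tend to infinity. For large random designs, the same collapse occurs at every well-conditioned choice of hyperparameters.

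**Theorem 4.1.** *Assume Convention 1, and fix $\kappa>1$ and $\epsilon>0$. With high probability, every positive definite $A$ with $\operatorname{cond}(R(A))\le\kappa$ satisfies*

$$\operatorname{dist}_{L^2(\mu)}(\hat y_A,\mathcal F)\le C\sqrt{\frac{\ln n}n},\qquad L(A)\ge-n^\epsilon. \tag{4.1}$$

In particular, wherever a trap is located, the prediction error in $L^2(\mu)$ is at least $\|y-\Pi y\|_{L^2(\mu)}-o(1)$.

*Proof.* We use the cells of the full model. By Lemmata 3.5 and B.1, there is $C_1$ such that, with high probability, no event $\mathcal H_B$ with $V_B>C_1\ln n$ occurs. We may thus assume that $A\in\mathcal C_B$ with $V_B\le C_1\ln n$.

Let $u=\hat y_A-f\beta$. In the reproducing kernel Hilbert space of $r(A,\cdot,\cdot)$, its squared norm is $n\sigma^2(R(A))\le\kappa n\sigma^2(I)\le Cn$. For $\psi$ of norm one in $L^2(\mu)$, the reproducing property gives

$$\Big(\int u\psi\,d\mu\Big)^2\le Cn\iint r(A,x,x')\psi(x)\psi(x')\,d\mu\,d\mu\le Cn\sup_x\int r(A,x,x')\,d\mu(x').$$

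By (3.9), the right side is at most $CV_B/n$. This proves the first bound.

By Lemma 3.4, $L(A)\ge-CS_B$. Since all weights are at most one, the argument for (3.13) gives $Z_{B,d}\ge(S_B-2d^2)_+^d$. For large $n$ and every fixed $q$, Lemma 3.5 now implies

$$P(S_B>n^{\epsilon/2})\le n^{-q\epsilon/2}E[Z_{B,d}S_B^q]\le Cn^{-q\epsilon/2}V_B^d(1+V_B)^q.$$

By Lemma B.1, the sum over the cells with $V_B\le C_1\ln n$ is at most $Cn^{2(d-1)-q\epsilon/2}(\ln n)^{q+1}$. This tends to zero if $q$ is large. □

The next result supports the starting strategy of [9, Remark 3.2(5)] in the following form: decrease a common weight until the condition number reaches a small power of $n$. Such a weight exists, since $\operatorname{cond}(R(\theta I))$ is continuous, with limits $\infty$ at $\theta=0$ and $1$ at $\theta=\infty$.

**Theorem 4.2.** *Assume Convention 1. There is $\gamma_0>0$ such that the following holds with high probability for fixed $\gamma\in(0,\gamma_0)$ and $\kappa>1$. Every $\theta_0$ with $\operatorname{cond}(R(\theta_0I))=n^\gamma$ satisfies*

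$$L(\theta_0I)\le-cn^{\gamma/2}<\inf\{L(A):\operatorname{cond}(R(A))\le\kappa\}. \tag{4.2}$$

*Hence, in all three models, no $(\eta,\kappa)$-trap contains a global minimum, and no iteration that starts at $\theta_0I$ and never increases $L$ enters such a trap.*

*Proof.* For $s\le1$, the number of pairs with $|h_e|\le s$ has mean $\lambda$ of order $n^2s^d$ and variance at most $\lambda+C\lambda^2/n$. With high probability, the smallest distance $h_*$ between sites therefore satisfies

$$n^{-2/d}/\ln n\le h_*\le n^{-2/d}\ln n.$$

Put $\delta=1-\varphi(\theta_0h_*^2)$. As in (3.10), we have $\delta\ge n^{-\gamma}$. By (2.1), this implies $\theta_0\ge\bar\theta:=n^{4/d-2\gamma/b}$ for large $n$.

For small $\gamma$, the deterministic matrix $B=\bar\theta I$ satisfies $B\ge I$ and $V_B=n^{\gamma d/b}$. Moreover, $r_e(\theta_0I)\le Cw_e$. By (3.12), we can choose $\gamma_0$ so that $n^{3\gamma}\varepsilon_B\to0$ in probability. Lemma 3.3 then applies, and the last terms in (3.3) sum to at most $Cn^\gamma\varepsilon_B$. With high probability, we obtain

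$$L(\theta_0I)\le\sum_e\ln(1-r_e^2)+1,\qquad n^\gamma\le6/\delta. \tag{4.3}$$

Convexity gives $1-\varphi(t)\ge c\min\{t,1\}$. The second inequality in (4.3) thus implies $\theta_0h_*^2\le Cn^{-\gamma}$, and hence $\theta_0\le n^{4/d-\gamma/2}$. So every pair with $|h_e|\le n^{-2/d+\gamma/4}$ has $r_e\ge\varphi(1)$. With high probability, there are at least $cn^{\gamma d/4}\ge cn^{\gamma/2}$ such pairs. This proves the first inequality in (4.2). The second follows from Theorem 4.1 with $\epsilon=\gamma/4$. □

Implementations commonly impose an upper bound on the distance weights. In the axis-aligned model, the critical order of this bound can be determined.

**Theorem 4.3.** *Assume Convention 1, consider the axis-aligned model, and fix $\eta>0$ and $\kappa\ge\kappa_0$. For a deterministic sequence $\Theta_n\ge1$, let $N_n'$ count the $(\eta,\kappa)$-traps located in $\{\max_k\theta_k\le\Theta_n\}$.*

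1. *If $\Theta_n/n^{4/(d-1)}\to0$, then $N_n'=0$ with high probability.*
2. *If $\Theta_n/n^{4/(d-1)}\to\infty$, then $N_n'\to\infty$ in probability for $d\ge3$, and $\liminf_nP(N_n'\ge1)>0$ for $d=2$.*

*Proof.* (1) Put $t_n=n^4/(4\Theta_n)^{d-1}$, so that $t_n\to\infty$. A cell that meets the search region has $B_{kk}\le4\Theta_n$ for all $k$. Omit one smallest diagonal entry of $B$. For the other $d-1$ entries, the numbers $\ln(4\Theta_n/B_{kk})$ are nonnegative and sum to $\ln(\Lambda_BV_B^2/t_n)$.

For large $n$, the number of such cells with $V_B\in[2^j,2^{j+1})$ and $\Lambda_B\in[2^i,2^{i+1})$ is therefore at most $C(1+i+|j|)^{d-2}$. For fixed $i,j$, it is eventually zero. By dominated convergence, the terms of (3.21) containing $\Lambda_B^{-\alpha/4}$ sum to $o(1)$. The remaining terms sum to $O((\ln n)^{d-1}n^{-1/8})$, as before.

(2) Restrict (3.22) to $|j_i|\le K_n$, where $K_n\to\infty$ so slowly that all sets $M^T\mathcal KM$ lie in the search region. Then apply Lemma 3.7. □

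*Remark 4.4.* Theorems 4.2 and 4.3 exclude the traps of Definition 2.1. They do not assert that local optimization finds the global minimum. All results are asymptotic for fixed $d$, and the constants in the lower bounds may be small. Deterministic space-filling designs and non-Gaussian product correlations are not covered.

## Appendices

### A. Pairs of Sites That Determine the Hyperparameters

Let $s\ne t$ and $st>0$. Differentiating (3.3) gives

$$\frac{(1-r^2)^2}{2r}\,\partial_rg(r;s,t)=s^2+t^2-\Big(r+\frac1r\Big)st-(1-r^2).$$

The right side increases strictly on $(0,1)$ from $-\infty$ to $(s-t)^2>0$. Hence $g(\cdot;s,t)$ has a unique minimizer $\rho(s,t)\in(0,1)$. It solves

$$s^2+t^2-(\rho+\rho^{-1})st=1-\rho^2, \tag{A.1}$$

which is the classical likelihood equation for a correlation coefficient with known variances.

Call two interior points $\xi,\xi'$ of $\Omega$ an *admissible pair* if $a(\xi)a(\xi')>0$ and $a(\xi)\ne a(\xi')$. For such a pair, put

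$$D^*(\xi,\xi')=\varphi^{-1}\big(\rho(a(\xi),a(\xi'))\big)>0.$$

The next lemma is the reason why Theorem 3.1 needs no genericity assumption.

**Lemma A.1.** *Some line parallel to a coordinate axis contains two admissible pairs with different values of $D^*(\xi,\xi')/|\xi-\xi'|^2$.*

*Proof.* Since $a$ is continuous and nonconstant, there is an axis-parallel segment in the interior of $\Omega$ on which $a$ is nonconstant and has no zero. Suppose that the ratio has the same value $\lambda$ for all admissible pairs on this segment. Then any two different values $s,t$ of $a$ taken at distance $h$ satisfy (A.1) with $\rho=\varphi(\lambda h^2)$. In particular, $(s-t)^2\ge1-\varphi(\lambda h^2)^2>0$.

Fix a point $\xi$ of the segment. By this bound and connectedness, on each side of $\xi$ the function $a-a(\xi)$ vanishes either everywhere or nowhere. If $a$ took the same value at two points, it would thus be constant to the right of the first and to the left of the second, hence on the whole segment. So $a$ is injective on the segment.

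Let $s_{-2},\dots,s_2$ be its values at five equidistant points with spacing $h$. Put $\rho_j=\varphi(\lambda j^2h^2)$ for $j=1,2$. Whenever the indices are in range, $s_{i-j}$ and $s_{i+j}$ are the two distinct roots $t$ of (A.1) with $s=s_i$ and $\rho=\rho_j$. Thus

$$s_{i-j}+s_{i+j}=(\rho_j+\rho_j^{-1})s_i,\qquad s_i^2-s_{i-j}s_{i+j}=1-\rho_j^2. \tag{A.2}$$

The first relation with $j=1$ gives $s_i=u\rho_1^i+v\rho_1^{-i}$ for some real $u,v$. Since $s_0\ne0$, the same relation with $j=2$ gives $\rho_2=\rho_1^2$. The second relation at $i=0$ now reads

$$-uv(\rho_1^j-\rho_1^{-j})^2=1-\rho_1^{2j},\qquad j=1,2.$$

Dividing these two equations yields $(\rho_1+\rho_1^{-1})^2=1+\rho_1^2$. This is impossible, since the left side exceeds 4 and the right side is less than 2. □

We number the coordinates so that the line of Lemma A.1 is parallel to the last axis.

**Lemma A.2.** *For each $1\le k<d$, there are $\tau>0$, admissible pairs $(\xi_j,\xi_j')$, and vectors $u_j$ as in (3.15) such that $|u_j|^2=D^*(\xi_j,\xi_j')$ and the linear forms $X\mapsto u_j^TXu_j$ are a basis of the dual of $\mathcal L$. Consequently, $I$ is the only minimizer of (3.16) on $\mathcal K$.*

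*Proof.* Admissibility is an open condition. We can therefore extend the two pairs of Lemma A.1 to a finite list of admissible pairs with $\xi'-\xi=(0,z)$, such that the matrices $zz^T$ span the symmetric matrices of order $d-k$. Choose $\tau>0$ with $\tau|z|^2<D^*$ for every pair in the list. For each pair, consider all vectors $u=(\omega,\sqrt\tau z)$ with $|\omega|^2=D^*-\tau|z|^2$.

Suppose that a symmetric matrix $X$, with blocks $X_{11},X_{12},X_{22}$, satisfies $u^TXu=0$ for all these vectors. Comparing $\omega$ with $-\omega$ gives $\omega^TX_{12}z=0$, so $X_{12}=0$. For every unit vector $v\in\mathbb R^k$, it follows that

$$\Big(\frac{D^*}{|z|^2}-\tau\Big)v^TX_{11}v+\tau\,\frac{z^TX_{22}z}{|z|^2}=0.$$

For the two pairs of Lemma A.1, the second terms agree and the coefficients of $v^TX_{11}v$ differ. Hence $X_{11}=0$, and then $X_{22}=0$.

The forms $X\mapsto u^TXu$ therefore span the dual of the space of symmetric matrices. Their restrictions span the dual of $\mathcal L$, and we select a basis. The $j$th term of $\Phi(X)$ is minimal exactly when $u_j^TXu_j=|u_j|^2$. All these equations hold if and only if $X=I$. □

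### B. The Number of Cells in the Full Model

**Lemma B.1.** *In the full model, for every $v>0$, at most $C(n^2/v)^{d-1}$ matrices $B\in\mathcal B$ satisfy $V_B\ge v$.*

*Proof.* The measure $(\det X)^{-(d+1)/2}dX$ on the positive definite matrices is invariant under congruence. The sets $\{X:B<X<2B\}$, $B\in\mathcal B$, therefore have the same positive measure, and they are disjoint by separation. If $V_B\ge v$, such a set is contained in

$$\{X\ge I:\det X\le2^d(n^2/v)^2\}. \tag{B.1}$$

For orthogonally invariant integrands, $dX$ reduces to a constant multiple of $\prod_{i<j}(\lambda_i-\lambda_j)\,d\lambda$ on the ordered eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ [19, Section 3.2]. Bound $\lambda_i-\lambda_j$ by $\lambda_i$, and put $s_i=\ln\lambda_i\ge0$ and $s=\sum_is_i$. The measure of (B.1) is then at most

$$C\int_{-\infty}^{\ln(2^dn^4/v^2)}e^{(d-1)s/2}\,ds\ \prod_{i=2}^d\int_0^\infty e^{-(i-1)s_i}\,ds_i\le C(n^2/v)^{d-1}.\qquad\square$$

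## Nomenclature

| Symbol | Meaning |
|---|---|
| $d$, $n$, $\mu$ | Input dimension, number of sites, and law of a site |
| $\mathcal F$ | Regression space |
| $a$, $a_n$, $\mathbf a$ | Standardized residual, its sample version, and the vector of its sample values |
| $A\in\mathcal A\subset\mathcal L$ | Matrix of distance weights |
| $R(A)$, $L(A)$ | Correlation matrix and condensed log-likelihood |
| $\eta$, $\kappa$ | Depth and condition number bound of a trap |
| $h_e$, $r_e$, $g_e$ | Displacement, correlation, and likelihood term of a pair |
| $\mathcal C_B$ | Cell of hyperparameters associated with $B$ |
| $V_B$, $\Lambda_B$ | $n^2/\sqrt{\det B}$ and the smallest eigenvalue of $B$ |
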